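# Multi-objective Reinforcement Learning with Small Memory: A Transition at Nash Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that maximizes the expected welfare of its total reward must remember something about the reward it has already earned. We ask how much, when welfare is a $p$-mean of $d$ objectives and the agent wants a $1-\epsilon$ fraction of the optimum. The answer changes at Nash welfare. For 0/1 rewards and horizon $T$, the worst-case number of memory states is $\Theta(\log\log T)$ for $0<p<1$ and $(\log\log T)^{\Theta(d)}$ for Nash welfare. For every $p<0$, including egalitarian welfare, it is $(\log T)^{\Theta(d)}$. The same point divides the computational problem. With arbitrary rational rewards, there is an approximation scheme running in time $f(d,\epsilon)$ times a fixed polynomial for $p\ge0$, and there is none for $p<0$ unless FPT = W[1].

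## 1 Introduction

In a finite-horizon Markov Decision Process (MDP), an optimal agent needs to know only its state and the time. This fails in a multi-objective MDP (MOMDP) when the goal is the expected scalarized return (ESR) $\mathbb E[W(\mathbf y)]$, where $\mathbf y\in\mathbb R^d$ is the total reward and $W$ is a nonlinear welfare function.

Peng, Tian and Fain [1] show that it is enough to know the accumulated reward as well. Their algorithm, Reward-Aware Value Iteration (RAVI), tabulates it on a lattice. For 0/1 rewards the exact table has up to $(T+1)^d$ entries per state and time. They apply this representation to Nash welfare, egalitarian welfare, and $p$-means with $p=0.9$, $0.001$ and $-10$.

**Motivation.** These welfare functions do not use the past in the same way. Suppose a taxi has served $x\ge1$ rides in one neighborhood and none in a second. It must now bid for a contract in the second, and a bid for $z\ge1$ rides succeeds with probability $z^{-1/2}$.

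The expected egalitarian welfare is $\min(x,z)/\sqrt z$, which peaks at $z=x$. So the taxi must remember which of about $\log T$ orders of magnitude $x$ has. The expected Nash welfare is $\sqrt x$ times a quantity that does not involve $x$, so the taxi can forget $x$. One may wonder whether Nash welfare is always this forgiving, and whether a constant amount of memory suffices for it.

**Contributions.** We ask how many memory states a nearly optimal policy needs when the current state and time are free. For 0/1 rewards, fixed $d\ge2$ and fixed small $\epsilon$, we prove the following.

| Welfare | States necessary | States sufficient |
|---|---|---|
| $0<p<1$ | $\Omega(\log\log T)$ | $O(\log\log T)$ |
| $p=0$ (Nash) | $\Omega((\log\log T)^{d-1})$ | $O((\log\log T)^{2d})$ |
| $-\infty\le p<0$ | $\Omega((\log T)^{\max(1,d-2)})$ | $(\log T)^{d-1+o(1)}$ |

Thus the number of bits is $\Theta(\log\log\log T)$ for $0\le p<1$ and $\Theta(\log\log T)$ for $p<0$, against $\Theta(\log T)$ for the accumulated reward itself. To show this we (i) prove that a planner cannot exploit the noise of a randomized counter, (ii) merge counter values with a loss that does not grow with the number of steps, (iii) construct hard instances for all three regimes, and (iv) derive the corresponding dichotomy in running time.

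## 2 Related Work

Adding accumulated reward to the state is standard in risk-sensitive control [2] and in ESR optimization [3, 4]. The closest work is [1], which guarantees additive error for every uniformly continuous $W$ using tables of size $T^{\Theta(d)}$. Bertrand et al. [5] give pseudopolynomial algorithms for possibly discontinuous utilities of one discounted reward. Our error is relative, which is a weaker requirement than additive error when the optimum exceeds one and a stronger requirement when it is below one.

Relative guarantees usually come from rounding geometrically and keeping one representative per cell. This is done for approximate Pareto sets [6], and related rounding is used in constrained MDPs [7]. The usual analysis allows error $\epsilon/T$ per step, so the tables remain polynomial in $T$.

Our counter is a weighted version of that of Morris [8]; see Nelson and Yu [9] for optimal bounds on approximate counting. The idea of using randomized geometric rounding to shrink a dynamic program from $n^{w}$ to $(\log n)^{O(w)}$ entries is due to Lampis [10]. Here the increments are chosen by a controller that sees the rounding, and the welfare may be concentrated on very unlikely trajectories. Moreover, a counter alone gives polylogarithmic memory for every $p$ and does not reveal the transition.

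Chatterjee and Ibsen-Jensen [11] bound the memory used to keep time in finite-horizon MDPs, whereas our clock is free. Rohwedder and Zenklusen [12] construct compact policies for submodular objectives with logarithmic or polynomial approximation ratios. We know of no earlier bounds on how the memory needed for ESR depends on the welfare function.

## 3 Preliminaries

An MOMDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a start state, transition probabilities, rewards $\mathbf R(s,a)\in[0,1]^d$, a discount $\gamma\in(0,1]$ and a horizon $T$. A *node* is a pair $v=(s,t)$ with $1\le t\le T+1$. The root is $v_1$, and nodes with $t=T+1$ are terminal. We write $\mathbf r_t=\gamma^{t-1}\mathbf R(s_t,a_t)$, $\mathbf y_t=\mathbf r_1+\dots+\mathbf r_t$, and $\mathbf y$ for the final total.

The $p$-mean welfare is $W_p(\mathbf x)=(\frac1d\sum_ix_i^p)^{1/p}$, extended by continuity to vectors with zeros. Its limits are the Nash welfare $W_0(\mathbf x)=\prod_ix_i^{1/d}$ and the egalitarian welfare $W_{-\infty}(\mathbf x)=\min_ix_i$.

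Call $W$ *admissible* if it is nonnegative, nondecreasing, and satisfies $W(\lambda\mathbf x)\le\lambda W(\mathbf x)$ for $\lambda\ge1$. All $p$-means are admissible. So is every nonnegative nondecreasing concave function, such as $\sum_i\ln(1+x_i)$.

**Assumptions.** The model is known and $d\ge2$. We change units so that every nonzero coordinate of every possible $\mathbf r_t$ is at least 1. Let $B\ge4$ bound the total reward of any objective along any path, and put $L=\lceil\log_2B\rceil$. An MOMDP has *unit rewards* if $\gamma=1$ and $\mathbf R\in\{0,1\}^d$, in which case $L=O(\log T)$. Implied constants depend only on $d$, $p$ and $\epsilon$ unless stated otherwise.

## 4 Modeling Memory

For a policy $\pi$ started at node $v$ with no accumulated reward, let $V_v^\pi=\mathbb E^\pi W(\mathbf y)$ and $V_v^*=\max_\pi V_v^\pi$. Policies may be randomized and history-dependent. We omit the subscript at the root.

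**Definition 1.** An *$M$-state policy* holds a memory value in $\{1,\dots,M\}$. Its action is a random function of the node and the memory. Its next memory value is a random function of these, the action and the next node.

**Problem Formulation.** A policy is *$\epsilon$-optimal* if $V^\pi\ge(1-\epsilon)V^*$. We seek the least $M$ for which an $\epsilon$-optimal $M$-state policy always exists. Our lower bounds use only the following property.

**Lemma 1.** *For every $M$-state policy there is a deterministic one of at least the same value. The latter uses at most $M$ distinct actions at each node.*

Proofs of the lemmas are in Appendix A.

**Counting Approximately.** For $0<\epsilon\le1/2$, set
$$m=\Big\lceil\frac{64}{\epsilon}\ln\frac{16d(L+1)}{\epsilon}\Big\rceil,\qquad \eta=\frac{\epsilon}{64m}.$$
The *grid* consists of $0$ and the numbers $(1+\eta)^k$ for integers $k\ge0$. Let $\bar B$ be the first grid point that is at least $B$, and let $G$ be the set of grid points up to $\bar B$. Then $N=|G|=O(L\log L)$.

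For consecutive grid points $g\le z<g^+$ and $U\in[0,1]$, let $\operatorname{rd}(z,U)$ be $g^+$ if $U<(z-g)/(g^+-g)$, and $g$ otherwise. This is nondecreasing in $z$ and has mean $z$ for uniform $U$.

**Definition 2.** After the transition at step $t$, draw independent uniform *coins* $U_{t,1},\dots,U_{t,d}$. The *counter* evolves by
$$X_{t,i}=\operatorname{rd}\big(\min(\bar B,\,X_{t-1,i}+r_{t,i}),\,U_{t,i}\big).$$

The counter never decreases. We let policies observe past coins, which for the MOMDP is just a form of randomization. For such a policy, put $\hat V_v^\pi(\mathbf x)=\mathbb E^\pi W(\mathbf X)$, where $\mathbf X$ is the final value of a counter started from $\mathbf x\in G^d$ at $v$. A policy is a function of states, actions and coins, so the same policy can be evaluated at different $\mathbf x$. The optimum $\hat V_v(\mathbf x)=\max_\pi\hat V_v^\pi(\mathbf x)$ is the value of a finite MDP on the pairs $(v,\mathbf x)$.

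A planner could try to inflate $\hat V$ by acting when the counter happens to be too high. The next lemma shows that it gains little.

**Lemma 2 (Accuracy of the counter).** *For every admissible $W$, node $v$ and policy $\pi$,*
$$|\hat V_v^\pi(\mathbf 0)-V_v^\pi|\le\epsilon V_v^*.$$

Backward induction on $(v,\mathbf x)$ therefore finds a $2\epsilon$-optimal policy for every admissible $W$. With unit rewards it takes $O(|\mathcal S|^2|\mathcal A|\,T(\log T\log\log T)^d)$ operations, so the horizon is no longer raised to the power $d$.

## 5 Computing Small Policies

At a given node, many counter values rank the possible continuations in almost the same way.

**Definition 3.** A *$\delta$-partition* at $v$ is a partition of $G^d$ together with weights $w_v(\mathbf x)>0$ such that, for all $\mathbf x,\mathbf x'$ in one class and every policy $\pi$,
$$\Big|\hat V_v^\pi(\mathbf x)-\frac{w_v(\mathbf x)}{w_v(\mathbf x')}\hat V_v^\pi(\mathbf x')\Big|\le\delta\,\hat V_v(\mathbf x).$$

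Moving to an arbitrary member of the class at each step could lose $T\delta$. We move only upward in lexicographic order. The counter also moves upward, so a trajectory has fewer than $N^d$ replacements, however long it is.

**Algorithm 1 (Merged Value Iteration).**

1. Give the root the single *candidate* $\mathbf 0$.
2. Visit the nonterminal nodes forward in time. In each class containing a candidate, make the lexicographically largest candidate the *representative*. Every counter value $\mathbf x^+$ that can follow a representative on a move to $v'$ becomes a candidate at $v'$.
3. Set $\tilde V_v(\mathbf x)=W(\mathbf x)$ at terminal nodes and go backward in time.
   - For a representative, set $\tilde V_v(\mathbf x)=\max_a\mathbb E\,\tilde V_{v'}(\mathbf x^+)$.
   - For another candidate with representative $\mathbf x'$, set $\tilde V_v(\mathbf x)=\frac{w_v(\mathbf x)}{w_v(\mathbf x')}\tilde V_v(\mathbf x')$.
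4. Output the policy that holds a representative, plays its maximizing action, updates it as a counter, and replaces the result by its representative.

**Lemma 3 (Approximation error).** *Suppose every node has a $\delta$-partition with at most $M$ classes, where $\delta=\epsilon/(2N^d)$. Then Algorithm 1 outputs an $M$-state policy $\pi$, and $\tilde V(\mathbf 0)$ is within $\epsilon\hat V(\mathbf 0)$ of both $\hat V(\mathbf 0)$ and $\hat V^\pi(\mathbf 0)$.*

It remains to find small partitions. Nash welfare splits approximately into $2^d$ terms, according to which objectives get most of their reward in the past. Only the ratios between the largest terms matter.

**Lemma 4.** *For $p=0$ and $\delta<1/2$, every node has a $\delta$-partition with $O((\eta^{-1}\log(L/\delta))^d)$ classes.*

For negative $p$ we compress only the smallest coordinate.

**Lemma 5.** *For $p<0$ and $\delta<1/2$, every node has a $\delta$-partition with $O(N^{d-1}\eta^{-1}\log(1/\delta))$ classes.*

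For positive $p$, all coordinates can share one scale, and a direct construction is sharper.

**Lemma 6.** *For $0<p<1$, there is a $3\epsilon$-optimal policy with $O(\log L)$ states.*

**Theorem 1 (Sufficient memory).** *Fix $d$, $p$ and $\epsilon>0$. Every MOMDP has an $\epsilon$-optimal $M$-state policy for $W_p$ with*
$$M=\begin{cases}O(\log L)&0<p<1,\\ O((\log L)^{2d})&p=0,\\ O(L^{d-1}(\log L)^{d+1})&-\infty\le p<0.\end{cases}$$

*Proof.* Both $\eta^{-1}$ and $\log(1/\delta)$ are $O(\log L)$, so Lemmas 4–6 give the stated sizes. For $p\le0$, Lemmas 2 and 3 give
$$V^\pi\ge(1-2\epsilon)\hat V(\mathbf 0)-\epsilon V^*\ge(1-4\epsilon)V^*.$$
Now rescale $\epsilon$. ∎

These bounds do not depend on $|\mathcal S|$, $|\mathcal A|$ or the transition probabilities.

## 6 Necessity of Memory

**Theorem 2 (Necessary memory).** *Fix $d\ge2$ and $p<1$. For all large $T$, there is an MOMDP with unit rewards and horizon $T$ in which every $\epsilon$-optimal $M$-state policy satisfies:*

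1. *$M=\Omega(\log\log T)$, if $0<p<1$ and $\epsilon\le\epsilon_0(d,p)$;*
2. *$M=\Omega((\log\log T)^{d-1})$, if $p=0$ and $\epsilon<1$ is fixed;*
3. *$M=\Omega(\log T)$, if $p<0$ and $\epsilon<1$ is fixed;*
4. *$M=\Omega((\log T)^{d-2})$, if $p<0$ and $\epsilon\le\epsilon_0(d,p)$.*

*Here $\epsilon_0(d,p)>0$.*

The proof is in Appendix B. Parts 3 and 4 extend the taxi example. Parts 1 and 2 use a long sequence of decisions at rapidly increasing scales. In each, the agent can buy reward that complements what it has just received, and it pays with some probability of missing later decisions. A purchase is worthwhile only if its size matches the past reward. For Nash welfare, we nest $d-1$ such sequences so that $d-1$ sizes must be remembered at once.

## 7 Removing the Restriction on Rewards

With unit rewards, the running time in Section 4 is $f(d,\epsilon)$ times a fixed polynomial for every $p$. With discounting, or with rewards written in binary, $L$ can be polynomial in the input size and $N^d$ is too large. The transition at Nash welfare then becomes computational.

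**Theorem 3.** *Fix a rational $p<1$ or $p=-\infty$. Let $n$ be the binary size of a rational MOMDP plus its horizon.*

1. *If $p\ge0$, an $\epsilon$-optimal policy and a $(1\pm\epsilon)$-approximation of $V^*$ can be computed in time $f(d,\epsilon)\,n^{c}$, for a computable $f$ and an absolute constant $c$.*
2. *If $p<0$, no algorithm approximates $V^*$ in such time unless FPT = W[1].*

The proof is in Appendix C.

## 8 Conclusion and Future Work

A nearly optimal agent can forget almost everything about its accumulated reward. It needs exponentially fewer bits for $p\ge0$ than for $p<0$, yet no $p$-mean with $p<1$ allows constant memory.

The number of states is determined up to constants for $0<p<1$, and its exponent is determined for $p<0$ with two objectives. We have not determined the other exponents exactly. They lie between $d-1$ and $2d$ for Nash welfare, and between $d-2$ and $d-1$ for $p<0$. Our constants are large and we make no empirical claim. It would also be interesting to learn such policies without a model.

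# Appendix

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

Sample the policy's random functions in advance, independently for every argument. No node is visited twice, so this does not change the law of the trajectory. The value is therefore an average of values of deterministic $M$-state policies. ∎

### A.2 Proof of Lemma 2

Number the steps from the starting node. Let $\mathcal H_t$ contain everything up to and including the transition of step $t$, but not that step's coins. A *coin supermartingale* is a nonnegative adapted process with $\mathbb E[D_t\mid\mathcal H_t]\le D_{t-1}$. Sums of coin supermartingales, and their powers with exponent in $(0,1]$, are again coin supermartingales. So are products whose factors use the coins of different coordinates.

**Lemma 7.** *Let $D$ be the final value of a coin supermartingale, and let $Z\ge0$ depend only on the states and actions. Then $\mathbb E^\pi[DZ]\le D_0\max_{\pi'}\mathbb E^{\pi'}Z$.*

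*Proof.* Let $Z_t$ be the largest expected value of $Z$ achievable after the first $t$ transitions. This is a supermartingale under every policy, and it is $\mathcal H_t$-measurable. Hence $\mathbb E[D_tZ_t]\le\mathbb E[D_{t-1}Z_t]\le\mathbb E[D_{t-1}Z_{t-1}]$. ∎

Put $\Delta_i=|X_i-y_i|/y_i$. If $y_i=0$, then $X_i=0$ and we put $\Delta_i=0$. Admissibility gives
$$|W(\mathbf X)-W(\mathbf y)|\le W(\mathbf y)\max_i\Delta_i.$$
The counter equals the minimum of $\bar B$ and the uncapped counter, and $y_i\le\bar B$. So removing the cap can only increase $\Delta_i$, and we remove it.

Fix a coordinate, drop its index, and fix $b\in\{1,2,4,\dots,2^L\}$. Let $A_t=X_t-y_t+2b$. Consider a step with $y_t\le b$, and put $z=X_{t-1}+r_t$, so that $A_{t-1}\ge z+b$.

Given $\mathcal H_t$, the increment of $A$ has mean zero and magnitude at most $\eta z$. Its variance is $(z-g)(g^+-z)\le r_t\eta z$, because $g\ge X_{t-1}$. Thus $\xi=A_t/A_{t-1}-1$ satisfies
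$$|\xi|\le\eta,\qquad \mathbb E[\xi^2\mid\mathcal H_t]\le\frac{\eta r_tz}{(z+b)^2}\le\frac{\eta r_t}{4b}.$$
Since $m\ge2$ and $m\eta\le1/2$, Taylor's theorem gives $(1+\xi)^{\pm m}\le1\pm m\xi+4m^2\xi^2$. Consequently
$$D_t^\pm=(A_t/2b)^{\pm m}\exp(-m^2\eta\,y_t/b),$$
frozen just before the first step with $y_t>b$, are coin supermartingales starting at 1. Freezing is legitimate because $y_t$ is $\mathcal H_t$-measurable.

Suppose $b/2<y\le b$ and $\Delta\ge\epsilon/2$. Then $|A/2b-1|\ge\Delta/4$, so
$$D^++D^-\ge(1+\Delta/4)^me^{-m\epsilon/64}\ge\tfrac\Delta4(1+\epsilon/8)^{m-1}e^{-m\epsilon/64}\ge\tfrac\Delta4e^{m\epsilon/64}.$$
It follows that
$$\max_i\Delta_i\le\epsilon/2+4e^{-m\epsilon/64}\sum_{i,b}(D^+_{i,b}+D^-_{i,b}).$$
Lemma 7 with $Z=W(\mathbf y)$ bounds the expected error by $(\epsilon/2+8d(L+1)e^{-m\epsilon/64})V_v^*\le\epsilon V_v^*$. ∎

### A.3 Proof of Lemma 3

Each node has at most $M$ representatives, and the memory stores the index of one of them.

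Let $h(\mathbf x)$ count the elements of $G^d$ lexicographically above $\mathbf x$, and put $e(\mathbf x)=(1+\delta)^{h(\mathbf x)}-1$. Let $\pi(v,\mathbf x)$ be the output policy started from candidate $\mathbf x$ at $v$. We show by backward induction that
$$\tilde V_v(\mathbf x)\text{ is within }e(\mathbf x)\hat V_v(\mathbf x)\text{ of both }\hat V_v(\mathbf x)\text{ and }\hat V_v^{\pi(v,\mathbf x)}(\mathbf x).$$

This is clear at terminal nodes. If $\mathbf x$ is a representative, the memory and the counter both move to the same $\mathbf x^+$, and $e(\mathbf x^+)\le e(\mathbf x)$. Under any action, each of the two errors then has expectation at most $e(\mathbf x)\mathbb E\hat V_{v'}(\mathbf x^+)\le e(\mathbf x)\hat V_v(\mathbf x)$. This proves both claims.

Otherwise let $\mathbf x'$ be the representative and $\lambda=w_v(\mathbf x)/w_v(\mathbf x')$. Then $\pi(v,\mathbf x)=\pi(v,\mathbf x')$. Definition 3 applies to this policy. Maximizing over policies, it also gives $|\hat V_v(\mathbf x)-\lambda\hat V_v(\mathbf x')|\le\delta\hat V_v(\mathbf x)$. Both errors are thus at most
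$$\lambda e(\mathbf x')\hat V_v(\mathbf x')+\delta\hat V_v(\mathbf x)\le\big((1+\delta)e(\mathbf x')+\delta\big)\hat V_v(\mathbf x)\le e(\mathbf x)\hat V_v(\mathbf x),$$
because $h(\mathbf x')<h(\mathbf x)$. Finally, $e(\mathbf 0)\le\exp(\epsilon/2)-1\le\epsilon$. ∎

### A.4 Proof of Lemma 4

Fix $v$ and write $\nu=1/d$. For $J\subseteq[d]$, let $c_J^*=\max_\pi\mathbb E^\pi\prod_{j\in J}y_j^\nu$, where $\mathbf y$ is the reward collected from $v$ on. Take any numbers with $c_J\le c_J^*\le\Gamma c_J$. Here $\Gamma=1$ suffices, and Appendix C uses a larger value. Define
$$\mu_I(\mathbf x)=c_{[d]\setminus I}\prod_{i\in I}x_i^\nu,\qquad w(\mathbf x)=\max_I\mu_I(\mathbf x).$$

Let $\mathbf X$ and $\mathbf Y$ be the counters started from $\mathbf x$ and $\mathbf 0$ with the same trajectory and coins. Rounding is monotone, so $X_i\ge\max(x_i,Y_i)$. Applying Lemma 2 to the admissible functions $\prod_{j\in J}y_j^\nu$ gives
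$$\hat V_v(\mathbf x)\ge w(\mathbf x)/2.\tag{1}$$

**Separating past and future.** Write $X_i^\nu=x_i^\nu+Y_i^\nu+e_i$, and set
$$P_i=x_i^\nu+(X_i-Y_i)^\nu,\qquad F_i=Y_i^\nu+(X_i-x_i)^\nu.$$
Subadditivity of $z^\nu$ gives $|e_i|\le\min(P_i,F_i)$. We claim that for every policy and every $I$, with $J=[d]\setminus I$,
$$\mathbb E\prod_{i\in I}P_i\prod_{j\in J}F_j\le C\mu_I(\mathbf x),\qquad C=2^{d+1}(L+1)^d\,\Gamma.\tag{2}$$

The difference $X_{t,i}-Y_{t,i}$ is a coin supermartingale, since rounding is unbiased and capping is nondecreasing and 1-Lipschitz. So $P_i$ is the final value of a coin supermartingale starting at $2x_i^\nu$.

Next, $F_j=0$ when $y_j=0$. Choose $b_j\in\{1,2,4,\dots,2^L\}$ for each $j\in J$, and let $Z$ indicate that $b_j/2<y_j\le b_j$ for all $j\in J$. The processes
$$Y_{t,j}-y_{t,j}+b_j\quad\text{and}\quad X_{t,j}-x_j-y_{t,j}+b_j,$$
frozen just before $y_{t,j}$ exceeds $b_j$, are coin supermartingales starting at $b_j$. When $Z=1$, the sum of their final $\nu$-th powers is at least $F_j$. Lemma 7 now gives
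$$\mathbb E\Big[Z\prod_IP_i\prod_JF_j\Big]\le2^d\prod_Ix_i^\nu\prod_Jb_j^\nu\cdot\max_\pi\mathbb E^\pi Z\le2^{d+1}c_J^*\prod_Ix_i^\nu,$$
using $Z\prod_Jb_j^\nu\le2\prod_Jy_j^\nu$. Summing over the choices of $(b_j)$ proves (2).

**The partition.** If $w(\mathbf x)=0$, then (2) and $X_i^\nu\le P_i+F_i$ show that every policy has value zero. Put all such vectors in one class with weight 1.

Give every other vector the weight $w(\mathbf x)$. Let $\theta=\delta/(4\cdot3^dC)$, and call $I$ *significant* if $\mu_I(\mathbf x)\ge\theta w(\mathbf x)$. The *signature* of $\mathbf x$ lists the significant sets and their ratios $\mu_I(\mathbf x)/w(\mathbf x)$. Vectors with the same signature form a class.

Let $\mathbf x,\mathbf x'$ share a signature. Expand over ordered partitions $(I,J,K)$ of $[d]$:
$$\frac{W_0(\mathbf X)}{w(\mathbf x)}=\sum_{(I,J,K)}\frac{\prod_Ix_i^\nu}{w(\mathbf x)}\prod_JY_j^\nu\prod_Ke_k.$$
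There are two kinds of terms.

- *Some $I'$ with $I\subseteq I'\subseteq I\cup K$ is insignificant.* Bound the factors in $I'$ by $P_i$ and the rest by $F_j$. By (2), the term has expected absolute value at most $C\theta$. The same holds for $\mathbf x'$.
- *All such $I'$ are significant.* The ratio recorded for $I$ shows that $\prod_Ix_i^\nu/w(\mathbf x)$ is the same for $\mathbf x'$. For $k\in K$, the ratios recorded for $I$ and $I\cup\{k\}$ show that $x_k=x'_k$, so $e_k$ is also the same. The two terms agree on every outcome.

Hence $|\hat V_v^\pi(\mathbf x)/w(\mathbf x)-\hat V_v^\pi(\mathbf x')/w(\mathbf x')|\le2\cdot3^dC\theta=\delta/2$. By (1), this is a $\delta$-partition.

**Counting signatures.** Write $x_i=(1+\eta)^{k_i}$ on the support of $\mathbf x$, and let $I_0$ maximize $\mu_I(\mathbf x)$. For $I$ inside the support,
$$\frac{\mu_I(\mathbf x)}{w(\mathbf x)}=\frac{c_{[d]\setminus I}}{c_{[d]\setminus I_0}}(1+\eta)^{\nu\langle\mathbf 1_I-\mathbf 1_{I_0},\,\mathbf k\rangle}.\tag{3}$$
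Choose significant sets $I_1,\dots,I_d$, with repetition allowed, such that the vectors $\mathbf 1_{I_j}-\mathbf 1_{I_0}$ span $\mathbf 1_I-\mathbf 1_{I_0}$ for every significant $I$.

The support, the sets $I_0,\dots,I_d$, and the $d$ integers $\langle\mathbf 1_{I_j}-\mathbf 1_{I_0},\mathbf k\rangle$ determine the signature. Indeed, a set is insignificant if it leaves the support or its difference vector leaves the span, and (3) determines all other ratios.

Each of the $d$ integers has $O(\eta^{-1}\log(1/\theta))$ possible values, because its ratio lies in $[\theta,1]$. So there are $O((\eta^{-1}\log(L\Gamma/\delta))^d)$ classes. ∎

### A.5 Proof of Lemma 5

Let $\kappa=d^{1/|p|}$ and $\omega(K)=W_p(1,K,\dots,K)$ for $K\ge1$. Both equal 1 when $p=-\infty$. Directly from the formula, $W_p$ is $\kappa$-Lipschitz in each coordinate, and
$$\min_ix_i\le W_p(\mathbf x)\le\kappa\min_ix_i.$$
For finite $p$, we also have $\omega(K)\ge\kappa(1-dK^{-|p|}/|p|)$.

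Group the vectors by the index $i$ of their first smallest coordinate and by all their other coordinates. There are at most $dN^{d-1}$ groups. Within a group, let $g=\min_{j\ne i}x_j$, let $\mathbf x^0$ be $\mathbf x$ with coordinate $i$ set to zero, and let $b=\hat V_v(\mathbf x^0)$. Under any policy, the counters from $\mathbf x$ and $\mathbf x^0$ differ only in coordinate $i$, by a nonnegative amount of mean at most $x_i$.

For a small $\theta$, form two classes.

- *$x_i\le\theta b$, with weight 1.* Here $0\le\hat V_v^\pi(\mathbf x)-\hat V_v^\pi(\mathbf x^0)\le\kappa\theta b$, and $\hat V_v(\mathbf x)\ge b$.
- *$b/\theta<x_i\le\theta g$, with weight $x_i$.* Here $\hat V_v(\mathbf x)\ge x_i$, and every policy satisfies
$$\omega(1/\theta)x_i\le\hat V_v^\pi(\mathbf x)\le\kappa\,\mathbb E\min_jX_j\le\kappa(b+x_i)\le\kappa(1+\theta)x_i.$$

Both satisfy Definition 3 for some $\theta$ with $\log(1/\theta)=O(\log(1/\delta))$. The remaining $x_i$ lie in $(\theta b,b/\theta]\cup(\theta g,g]$. There are $O(\eta^{-1}\log(1/\theta))$ such grid points, and each gets its own class. ∎

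### A.6 Proof of Lemma 6

Let $u(v)$ be the largest expected value of $\|\mathbf y\|_1$ from $v$, and let $u_1=u(v_1)$. Since $W_p(\mathbf x)\ge d^{-1/p}\|\mathbf x\|_1$, we have $V^*\ge d^{-1/p}u_1$. By homogeneity and uniform continuity on compact sets, for each $\zeta>0$ there is $C_\zeta$ with
$$|W_p(\mathbf x)-W_p(\mathbf x')|\le\zeta\|\mathbf x\|_1+C_\zeta\|\mathbf x-\mathbf x'\|_1.\tag{4}$$

**A counter with one scale.** In this proof $\eta$ is a small constant with $1/\eta$ an integer, and $\theta=\eta/(1+\ln(dB))$. Keep $h_t=0$ and $\mathbf X_t=\mathbf 0$ until the first nonzero reward. From that step on:

1. Put $\mathbf z_t=\mathbf X_{t-1}+\mathbf r_t$.
2. Let $h_t$ be the least number $2^k$, $k\in\mathbb Z$, that is at least $\max(h_{t-1},\,\eta\|\mathbf z_t\|_\infty,\,\theta u(v_{t+1}))$.
3. Obtain $\mathbf X_t$ by rounding each coordinate of $\mathbf z_t$ without bias to an adjacent multiple of $h_t$.

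Then $\mathbf X_t/h_t\in\{0,\dots,1/\eta\}^d$.

Fix any policy, and put $H=\mathbb Eh_T$ and $\mathcal E=\mathbb E\max_t\|\mathbf X_t-\mathbf y_t\|_1$. Each $X_{t,i}-y_{t,i}$ is a martingale. Its increment has conditional variance at most $h_tr_{t,i}$ if $h_t=h_{t-1}$, and at most $h_t^2$ otherwise. These variances sum to at most $h_Ty_i+2h_T^2$.

A square-integrable martingale starting at zero, with total conditional variance $A$, has expected maximum modulus at most $3\,\mathbb E\sqrt A$ [13]. With Cauchy–Schwarz, this gives
$$\mathcal E\le3d\big(\sqrt{Hu_1}+\sqrt2H\big).\tag{5}$$

The process $u(v_t)$ is a nonnegative supermartingale bounded by $dB$, so $\Pr[\max_tu(v_t)\ge s]\le u_1/s$. Also $\Pr[\mathbf y\ne\mathbf 0]\le u_1$. Integrating,
$$\mathbb E\big[\mathbf 1_{\mathbf y\ne\mathbf 0}\max_tu(v_t)\big]\le u_1(1+\ln(dB)).$$
Since $\mathbb E\max_t\|\mathbf z_t\|_\infty\le u_1+\mathcal E$, the definition of $h_t$ gives $H\le4\eta(u_1+\mathcal E)$. Then (5) yields $\mathcal E\le24d\sqrt\eta\,(u_1+\mathcal E)$. For small $\eta$, therefore,
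$$\mathcal E\le48d\sqrt\eta\,u_1,\qquad H\le8\eta u_1.$$

Choose $\zeta$ and then $\eta$ so that $\zeta u_1+C_\zeta\max(\mathcal E,H)\le\epsilon V^*$ for every policy. By (4), a policy that maximizes $\mathbb EW_p(\mathbf X)$ in the finite MDP on $(v,h,\mathbf X)$ is $2\epsilon$-optimal.

**Discarding large scales.** Modify this policy so that, the first time $h_t>u(v_{t+1})$, it enters one absorbing memory state and acts arbitrarily. The reward that the original policy would collect after that time has expected $\ell_1$-norm at most $H$. By (4) and monotonicity, the modification loses at most $\epsilon V^*$.

At a node $v$, every other memory state has $h=0$ or $\theta u(v)\le h\le u(v)$. There are $O(\log(1/\theta))=O(\log L)$ such states. ∎

## B Necessity of Memory: Proof of Theorem 2

To *pay* an integer vector means to deliver it in unit rewards along a forced path. We pad the alternative paths to equal length and let them rejoin, so the state at the next decision does not reveal the payment. An episode *ends* by entering an absorbing state without reward.

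By Lemma 1, we consider only policies that use at most $M$ actions at each node. Each construction has a parameter $k$, which we take as large as the horizon allows.

For an integer $K\ge2$, let $\Psi=\{0,K,K^2,\dots,K^k\}$. A *draw* $\psi$ equals $K^\ell$ with probability $K^{-\ell}/k$ for each $\ell\in[k]$, and equals 0 otherwise. Thus $\mathbb E\psi=1$, and each nonzero value contributes $1/k$ to the mean.

### B.1 Positive $p$

Take $K=2$, $n=2^k$ and $Q=2^n$. There are $n^2$ rounds. In round $t$, a fresh $\psi$ is drawn and objective 1 is paid $Q^{t-1}\psi$. The agent then names $z\in\Psi$. Put $c(z)=(1+(d-1)z)/d\le n$.

With probability $(1-c(z)/n)/Q$, play passes to the next round, or ends if none remains. Otherwise each of objectives $2,\dots,d$ is paid $Q^{t-1}z$ and the episode ends. This needs $\log T=O(n^3)$, so we can take $k=\Omega(\log\log T)$.

Let $g_t$ be $Q^{t-1}$ times the probability of reaching round $t$. Let $\bar c_t\ge1/d$ be the conditional mean of $c(z)$ in that round. Then $g_{t+1}=g_t(1-\bar c_t/n)$, so $\sum_tg_t\bar c_t\le n$. The policy $z=\psi$ has $\bar c_t=1$ and value at least $(1-1/Q)\sum_tg_t=(1-o(1))n$.

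Now let $M\le k/2$ and condition on reaching round $t$. We have $\bar c_t=\mathbb EW_1(\psi,z,\dots,z)$. The event $z=\psi$ contributes at most $M/k\le1/2$ to this mean, and its complement contributes at least $1/(2d)$. So the complement carries at least a $1/(d+1)$ share.

On the complement, one of $\psi,z$ is at most half the other. By compactness and the strict power mean inequality, $W_p\le\beta_0W_1$ there, for some $\beta_0(d,p)<1$. Thus
$$\mathbb EW_p(\psi,z,\dots,z)\le\beta\bar c_t,\qquad\beta=1-\frac{1-\beta_0}{d+1}<1.$$

In units of $Q^{t-1}$, earlier rounds add at most $2n/Q$ to $\psi$. This changes $W_p$ by at most $p^{-1}(n+1)^{1-p}(2n/Q)^p=o(1)$. The policy's value is therefore at most $\sum_tg_t(\beta\bar c_t+o(1))\le(\beta+o(1))n$. This proves part 1.

### B.2 Nash welfare

Let $q=d-1$, let $K$ be a large constant, and let $n=K^{kq}$. We first analyze an additive game and then realize it as an MOMDP.

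**The game.** There are $n^q$ rounds. For $0\le i\le q$, divide them into consecutive *$i$-blocks* of length $n^{q-i}$. For $i\ge1$, register $\psi_i$ receives an independent draw at the start of every $i$-block, regardless of the play.

In each round the agent names $\mathbf z\in\Psi^q$, unless it is *suspended*, in which case $\mathbf z=\mathbf 0$. Then, independently for each $i\in[q]$, an *$i$-alarm* sounds with probability
$$\frac{z_iz_{i+1}\cdots z_q}{4q\,n^{q-i+1}}\le1.$$
It suspends the agent for the remaining rounds of the current $(i-1)$-block.

Put $H_i=\psi_1\cdots\psi_{i-1}z_i\cdots z_q$ for $i\in[d]$. The score of the round is
$$\Phi=\Big(\prod_{i=1}^dH_i\Big)^{1/d}=\Big(\prod_{j=1}^q\psi_j^{\,d-j}z_j^{\,j}\Big)^{1/d}.$$

**Naming the registers scores at least $n^q/2$.** Suppose $\mathbf z=\boldsymbol\psi$ whenever this is allowed. Unless the agent is suspended, round $t$ scores $H_d(t)=\prod_j\psi_j(t)$, which has mean 1. Suspension requires an $i$-alarm, for some $i$, in an earlier round $t'$ of the same $(i-1)$-block. So the expected loss is at most
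$$\sum_{i=1}^q\sum_{t'}\frac{\mathbb E[H_d(t)\,\psi_i(t')\cdots\psi_q(t')]}{4q\,n^{q-i+1}}.$$

If $t'$ and $t$ lie in different $i$-blocks, the numerator is 1 by independence. There are at most $n^{q-i+1}$ such $t'$. Otherwise the numerator is at most $n$, and there are at most $n^{q-i}$ such $t'$. The loss is thus at most $1/2$ per round.

**Few actions score little.** An $(i-1)$-block contains at most one $i$-alarm. The product $\psi_1\cdots\psi_{i-1}$ is fixed before the block's first action and has mean 1. Hence, under any policy,
$$\mathbb E\sum_{\text{block}}H_i=4q\,n^{q-i+1}\,\mathbb E\big[\psi_1\cdots\psi_{i-1}\cdot\#\{i\text{-alarms in the block}\}\big]\le4q\,n^{q-i+1}.$$
Summing over blocks and over $i\le q$, and adding $H_d$, gives
$$\mathbb E\sum_t\sum_{i=1}^dH_i\le(4q^2+1)n^q\le4d^2n^q.$$

If $\Phi>0$ and $z_i\ne\psi_i$ for some $i$, then $H_i$ and $H_{i+1}$ differ by a factor of at least $K$. So $\Phi\le K^{-1/d}\sum_iH_i$ in that case.

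In a given round, the event that $\mathbf z$ and $\boldsymbol\psi$ both equal one fixed vector contributes at most $k^{-q}$ to $\mathbb E\Phi$. A policy using at most $M$ actions in each round therefore has expected total score at most
$$n^q\big(Mk^{-q}+4d^2K^{-1/d}\big).$$

**The MOMDP.** Let $Q=2^n$. At a decision, the state records only the round and the suspension status. A draw of $\psi_j$ in round $t$ pays $Q^t\psi_j^{d-j}$ to objective $j$. Let $b_j(t)$ be the first round of the $j$-block containing $t$. In round $t$, objective $j$ then holds
$$Q^{b_j(t)}(\psi_j^{d-j}+\xi_j),\qquad 0\le\xi_j\le2n/Q.$$

The episode stops after the action of an independent random round $\tau$, where $\Pr[\tau=t]=\lambda\prod_jQ^{-b_j(t)/d}$ and $\lambda$ normalizes. We implement this by a stopping probability in each round, so $\tau$ is not revealed early. On stopping, objective $d$ is paid $\prod_jz_j^j$.

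The powers of $Q$ cancel, and the expected Nash welfare is
$$\lambda\sum_t\mathbb E\Big(\prod_j(\psi_j^{d-j}+\xi_j)z_j^j\Big)^{1/d},$$
with expectations taken in the game. Each summand exceeds $\mathbb E\Phi$ by an amount between 0 and $n^{O(1)}2^{-n/d}=o(1)$.

An $M$-state policy thus earns at most a $2Mk^{-q}+8d^2K^{-1/d}+o(1)$ fraction of $V^*$. Choosing $K$ with $8d^2K^{-1/d}\le(1-\epsilon)/2$ forces $M=\Omega(k^q)$. The construction needs $\log T=O(n^d)$, so we can take $k=\Omega(\log\log T)$. This proves part 2.

### B.3 Negative $p$

Use $\kappa$ and $\omega$ from A.5, and let $K$ be a large constant. An objective is at *level* $\ell$ if it has been paid $K^{2\ell+1}$.

The *test* $(i,z)$ ends the episode. With probability $K^{-2z}$, it first pays $K^{2z}$ to objective $d$ and $K^{2z+1}$ to every objective other than $i$ and $d$. Objective $d$ receives nothing else. If objective $i$ is at level $\ell$, the test has expected welfare
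$$\text{at most }\kappa\min(1,K^{2(\ell-z)+1}),\quad\text{and at least }\omega(K)\text{ if }\ell\ge z.\tag{6}$$
Levels in $[k]$ need horizon $O(K^{2k+1})$, so we can take $k=\Omega(\log T)$.

*Part 3.* Put objective 1 at level $\ell\in[k]$ with probability $\lambda K^{-\ell/2}$, where $\lambda$ normalizes. The agent names $z\in[k]$. With probability $K^{(z-k)/2}$ the test $(1,z)$ is run, and otherwise the episode ends.

By (6), in units of $\lambda K^{-k/2}$, level $\ell$ contributes between 1 and $\kappa$ if $z=\ell$, and at most $\kappa K^{-1/2}$ otherwise. An $M$-state policy therefore earns at most a $\kappa(M/k+K^{-1/2})$ fraction of $V^*$. For large $K$, this forces $M=\Omega(k)$.

*Part 4.* Choose a set $\Lambda\subseteq[k]^{d-1}$ of at least $k^{d-2}/(d-1)$ vectors with the same coordinate sum. Put the first $d-1$ objectives at levels $\boldsymbol\ell$, uniform in $\Lambda$. The agent names $\mathbf z\in\Lambda$, and the test $(i,z_i)$ is run for a uniform $i\in[d-1]$.

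Naming $\boldsymbol\ell$ earns at least $\omega(K)$. Any other $\mathbf z$ has some $z_i>\ell_i$. So if $M\le|\Lambda|/2$, the value is at most $\kappa(1-\frac1{2(d-1)}+\frac1K)$. Since $\omega(K)\to\kappa$, a large $K$ leaves a constant gap. ∎

## C Details on the Running Time: Proof of Theorem 3

Note that $L$ is polynomial in $n$.

**Positive $p$.** In A.6, $u$ is computed by ordinary backward induction. Every nonzero $h_t$ satisfies $\eta\le h_t\le2(h_{t-1}+dB)$, so $h$ takes $O(T+L)$ values. Backward induction on $(v,h,\mathbf X)$ gives both the policy and the estimate in the required time.

**Nash welfare.** We need the numbers $c_J$ of A.4. At terminal nodes, set $c_\emptyset=1$ and $c_J=0$ for $J\ne\emptyset$. Elsewhere, writing $\mathbf r(v,a)$ for the reward of action $a$ at $v$, set
$$c_J(v)=\max_a\max_{J'\subseteq J}\ \prod_{j\in J'}r_j(v,a)^\nu\cdot\mathbb E\,c_{J\setminus J'}(v').$$
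This is the optimum when the controller selects, online, one reward for each objective in $J$. Hence $c_J\le c_J^*$. Expanding the product using $y_j^\nu\le\sum_tr_{t,j}^\nu$ gives $c_J^*\le T^dc_J$.

With $\Gamma=T^d$, A.4 gives $M=O((\log TL)^{2d})=O(TL)$ classes per node. Algorithm 1 never enumerates $G^d$. It computes signatures of at most $2^d|\mathcal S||\mathcal A|M$ candidates per node. By Lemmas 2 and 3, it returns the policy and the estimate $\tilde V(\mathbf 0)$ in the required time.

**Precision.** Take $\epsilon$ and $\theta$ rational. Rounding the numbers $r_j^\nu$ down to rationals costs only a constant factor in $\Gamma$. Signatures can then be compared exactly through their $d$-th powers. The backward passes only add, multiply and maximize nonnegative numbers, so polynomially many bits of relative precision suffice.

**Negative $p$.** In Multicolored Clique, we are given a graph with $h$ color classes, each identified with $[k]$, and must decide whether it has a clique with one vertex of each color. This is W[1]-hard with parameter $h$ [14]. We may assume that every two classes are joined by some edge.

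Take $d=2h+1$ and use the levels and tests of B.3, with each payment now made in one step.

1. For each color $i$, the agent picks a vertex $u_i$. Objectives $2i-1$ and $2i$ are put at levels $u_i$ and $k+1-u_i$. The state does not record the choice.
2. A uniform pair of colors $i<j$ is announced. The agent names an edge $(a,b)$ between these classes.
3. One of the tests $(2i-1,a)$, $(2i,k+1-a)$, $(2j-1,b)$, $(2j,k+1-b)$ is run uniformly at random.

Let $\epsilon=1/(8h^2)$. Choose $K=\operatorname{poly}(h)$ with $1/K\le\epsilon$ and $\omega(K)\ge(1-\epsilon)\kappa$. The MOMDP has polynomial binary size. By homogeneity, scaling its rewards into $[0,1]$ does not affect relative error.

If a clique exists, (6) gives $V^*\ge(1-\epsilon)\kappa$. Otherwise, for any choice of vertices, some pair of colors forces $(a,b)\ne(u_i,u_j)$. One of that pair's four tests then asks for too high a level. Since $4\binom h2\le2h^2$, we get
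$$V^*\le\kappa\Big(1-\frac1{2h^2}+\frac1K\Big)\le(1-3\epsilon)\kappa.$$
As $(1-\epsilon)^2>(1+\epsilon)(1-3\epsilon)$, a $(1\pm\epsilon)$-approximation distinguishes the two cases. Both $d$ and $\epsilon$ depend only on $h$, which completes the reduction. ∎
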